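# A cyclicity theorem for max-plus and min-max systems with incommensurable delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the frequencies at which a sup-norm non-expansive system with finitely many real delays can keep oscillating. Take one delay as the unit of time. Every bounded continuous trajectory approaches an almost periodic one, whose frequencies lie in the *field* generated by the delays. For piecewise affine systems, including max-plus and min-max systems, this holds for every continuous trajectory once its linear growth is removed. Conversely, every finite subset of the field lies in the frequency group of a regime of some min-max system with the same delays.

## I. Introduction

A linear system over the max-plus semiring $(\mathbb R\cup\{-\infty\},\max,+)$, with delays $\tau_1,\dots,\tau_m>0$, reads

$$x(t)=A_1x(t-\tau_1)\oplus\dots\oplus A_mx(t-\tau_m). \tag{1}$$

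We assume that each row has a finite entry in some $A_l$. Then (1) is a special case of

$$x(t)=f\big(x(t-\tau_1),\dots,x(t-\tau_m)\big), \tag{2}$$

where $f:(\mathbb R^n)^m\to\mathbb R^n$ is *non-expansive* for the sup norm:

$$\|f(z)-f(z')\|\le\max_l\|z_l-z'_l\|. \tag{3}$$

Spectral theory asks two questions about such a system: how fast does $x(t)$ grow, and what remains when the growth is subtracted? Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [4] answered the first for (1), with arbitrary real delays. Their policy iteration algorithm produces a generalized eigenmode, that is, an ultimately affine solution $t\eta+v$. Affine regimes of more general delay systems are studied in [1, 2].

The second question has a classical answer when the delays are integers. The cyclicity theorem of Cohen, Dubois, Quadrat and Viot [5, 3] gives periodic behavior in the max-plus case. Weller, Sine, Nussbaum and others proved that bounded orbits of any sup-norm non-expansive self-map of $\mathbb R^n$ approach periodic orbits (see [17, 16, 14]). The frequencies are then *rational*. With incommensurable delays the state space is infinite dimensional, and these results do not apply.

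We show what replaces $\mathbb Q$. If $\tau_1=1$, the asymptotic frequencies of a bounded continuous trajectory of (2) belong to

$$\mathbb K=\mathbb Q(\tau_2,\dots,\tau_m).$$

Nothing is assumed on $f$ beyond (3), and no Diophantine condition is imposed on the delays.

One might expect a much smaller set, generated by the reciprocals of the total delays of circuits. This is correct for (1), but it fails when both min and max are allowed: all of $\mathbb K$ is needed. For instance, min-max systems with the two delays $1$ and $\pi$ have regimes whose frequency groups contain $\pi$ and $1/(1+\pi^2)$. To our knowledge, both the restriction to $\mathbb K$ and its sharpness are new.

The proof borrows the doubling of variables and the regularization used for viscosity solutions, in the form due to Jensen [11], and a change of variables of Minty [15]. The new point is geometric. On a torus carrying the motion, the maximum principle produces cross-sections whose return times are sums of delays. We show that enough of these cross-sections contain flat pieces. Each flat piece gives a linear equation for the frequencies, with rational combinations of the delays as coefficients.

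Section II lists the systems that we have in mind. Section III collects classical tools. Section IV proves the main theorem and extends it to random delays. Section V proves sharpness and describes the max-plus linear case. It also shows that min-max regimes need not be quasi-periodic, and that convergence of min-max systems is undecidable.

## II. Three problems with real delays

Let $T=\max_l\tau_l$. A *trajectory* is a map $x:[-T,\infty)\to\mathbb R^n$ satisfying (2) for $t\ge0$. It is continuous precisely when its restriction to $[-T,0]$ is continuous. Thus the initial condition must be continuous and must match the value that (2) prescribes at $t=0$.

PROBLEM 1 (TIMED EVENT GRAPHS). *Describe $x(t)-t\eta$ for a continuous trajectory of* (1), *where $\eta$ is the cycle time vector.*

Zero delays are allowed in [4], provided that they form no circuit. They can be eliminated by substitution.

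PROBLEM 2 (MIN-MAX SYSTEMS). *Do the same when each coordinate of $f$ is built from the variables by finitely many maxima, minima and additions of constants.*

Such maps model discrete event systems with both "and" and "or" causality [10].

PROBLEM 3 (SEMI-MARKOV GAMES). *Do the same for*

$$x(t)=f\Big(\int x(t-s)\,dP_1(s),\dots,\int x(t-s)\,dP_m(s)\Big), \tag{4}$$

*where $f$ satisfies* (3) *and the $P_l$ are probability measures with compact supports in $(0,\infty)$.*

The dynamic programming equation of a finite zero-sum game with horizon $t$ and holding time laws $P_l$ has this form.

*Remark II.1.* Continuity cannot be replaced by boundedness. If $\alpha>0$ is irrational, the indicator function of $\mathbb Z+\alpha\mathbb Z$ solves $x(t)=\max(x(t-1),x(t-\alpha))$. It is not asymptotic to any continuous function.

## III. Some classical elements

A function $y:\mathbb R\to\mathbb R^n$ is *almost periodic* if it is a uniform limit of trigonometric polynomials. Its *frequencies* are the numbers $\theta$ for which

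$$\hat y(\theta)=\lim_{S\to\infty}\frac1S\int_0^Sy(t)e^{-2\pi\mathrm i\theta t}\,dt\ne0.$$

They generate the *frequency group* $\Omega(y)\subset\mathbb R$. The approximating polynomials can be chosen with frequencies in $\Omega(y)$. When this group is finitely generated, $y$ is *quasi-periodic*. An almost periodic function vanishes if it tends to zero at $+\infty$, or if it is nonnegative with mean zero. See [8] for these facts.

A *regime* is an almost periodic solution of (2) on all of $\mathbb R$. The next lemma is an instance of a known property of contraction semigroups [6].

LEMMA III.1. *For every bounded continuous trajectory $x$, there is a unique regime $y$ such that $x(t)-y(t)\to0$.*

*Proof.* By (3) and induction over intervals of length $\min_l\tau_l$, two trajectories satisfy

$$\sup_{t\ge-T}\|x(t)-x'(t)\|=\sup_{-T\le t\le0}\|x(t)-x'(t)\|. \tag{5}$$

Comparing $x$ with its small shifts shows that $x$ is uniformly continuous. By Ascoli's theorem and (5), its forward shifts are relatively compact for uniform convergence on $[-T,\infty)$. Fréchet's theorem (see [8, Ch. 9]) states that such a function is the sum of a unique almost periodic function $y$ and a function tending to zero. The difference of the two sides of (2), evaluated at $y$, is almost periodic and tends to zero. Hence it vanishes. □

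We call $f$ *piecewise affine* if it is affine on each cell of a finite hyperplane arrangement. This covers Problems 1 and 2. The following reduction uses Kohlberg's discounting argument [13]; see also [2].

LEMMA III.2 (EIGENMODES). *Let $f$ be piecewise affine and non-expansive. There are $\eta,v\in\mathbb R^n$ such that $t\eta+v$ satisfies* (2) *for large $t$. For every continuous trajectory $x$, the function $x(t)-t\eta$ is bounded and ultimately satisfies a non-expansive system with the same delays.*

*Proof.* For small $\lambda>0$, the map $w\mapsto f\big(((1-\lambda\tau_l)w)_l\big)$ is a contraction, with a fixed point $v_\lambda=O(1/\lambda)$. Along a sequence $\lambda\to0$, the same full-dimensional affine piece of $f$ is active. There $v_\lambda$ is a rational function of $\lambda$, so $v_\lambda=\eta/\lambda+v+O(\lambda)$. Set

$$f_t(z)=f\big((z_l+(t-\tau_l)\eta)_l\big)-t\eta.$$

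Taking $t=1/\lambda$ gives $f_t(v,\dots,v)\to v$ along a sequence. This function of $t$ is ultimately affine, so it ultimately equals $v$. Boundedness of $x(t)-t\eta$ follows from (5).

For $z$ in a bounded set, the cell containing the argument of $f$ no longer depends on $t$ after a time that is uniform in $z$. Then $f_t(z)$ is affine and bounded in $t$, hence constant. So $x(t)-t\eta$ ultimately satisfies (2) with the non-expansive map $\lim_tf_t$. □

A function $M$ on $\mathbb R^d$ is *semiconvex* if $M+\kappa|\cdot|^2$ is convex for some $\kappa$, where $|\cdot|$ is the Euclidean norm. We use the following result [7, §6.3–6.4], [18, Th. 14.25].

THEOREM III.3 (ALEXANDROV). *If $M$ is semiconvex, then at almost every $h$ there is a symmetric matrix $H(h)$ such that*

$$M(h+u)=M(h)+\nabla M(h)\cdot u+\tfrac12u\cdot H(h)u+o(|u|^2),$$

*and $\nabla M(h+u)=\nabla M(h)+H(h)u+o(|u|)$ wherever the left side exists. The distributional Hessian of $M$ is the sum of $H(h)\,dh$ and a positive semidefinite measure.*

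## IV. The cyclicity theorem

Let $\Gamma=\mathbb Z\tau_1+\dots+\mathbb Z\tau_m$, let $\mathbb Q\Gamma$ be its rational span, and let $\mathbb K=\mathbb Q(\tau_2/\tau_1,\dots,\tau_m/\tau_1)$.

THEOREM IV.1 (CYCLICITY THEOREM). *Let $f$ satisfy* (3). *Every bounded continuous trajectory of* (2) *is asymptotic to a regime $y$, and*

$$\Omega(y)\subset\tau_1^{-1}\mathbb K.$$

*If $\Omega(y)$ has a finite $\mathbb Z$-basis $\omega=(\omega_1,\dots,\omega_d)^T$ with $d\ge1$, there is an invertible $d\times d$ matrix $P$ with entries in $\mathbb Q\Gamma$ such that*

$$P\omega=(1,\dots,1)^T. \tag{6}$$

For $d=1$, equation (6) says that the period is a rational combination of the delays. In general, $P$ plays the role of the period. Lemma III.2 gives the following consequence.

COROLLARY IV.2. *If $f$ is also piecewise affine, every continuous trajectory satisfies $x(t)=t\eta+y(t)+o(1)$, where $y$ is almost periodic and $\Omega(y)\subset\tau_1^{-1}\mathbb K$. If the ratios of the delays are algebraic, $y$ has at most $[\mathbb K:\mathbb Q]$ rationally independent frequencies.* □

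The proof rests on a statement about periodic functions. Fix $\omega\in\mathbb R^d$ with rationally independent entries. Every half-line of direction $\pm\omega$ is dense modulo $\mathbb Z^d$. Call $p\in\mathbb R^d$ *admissible* if its entries belong to $\mathbb Q\Gamma$ and $p\cdot\omega=1$.

PROPOSITION IV.3. *Let $U_i,V_i$ be finitely many $\mathbb Z^d$-periodic functions on $\mathbb R^d$, with $U_i+\kappa|\cdot|^2$ convex and $V_i-\kappa|\cdot|^2$ concave for some $\kappa>0$. Assume that, for all $i,g,g'$,*

$$U_i(g)-V_i(g')\le\max_{j,l}\big(U_j(g-\tau_l\omega)-V_j(g'-\tau_l\omega)\big). \tag{7}$$

*Then the function*

$$M(h)=\max_{i,g}\big(U_i(g+h)-V_i(g)\big)$$

*is constant along every direction $\delta$ orthogonal to all admissible vectors.*

*Proof.* The function $M$ is periodic and semiconvex, hence Lipschitz.

*Step 1. Contact sets.* Define the closed periodic sets

$$X_i(h)=\{g\mid U_i(g+h)-V_i(g)=M(h)\}.$$

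By (7), if $g\in X_i(h)$, then $g-\tau_l\omega\in X_j(h)$ for some $j,l$. We can therefore build an infinite *chain*

$$g_r=g_0-t_r\omega\in X_{i_r}(h),\qquad t_0=0,\quad t_{r+1}-t_r\in\{\tau_1,\dots,\tau_m\}.$$

Let $S_i\subset X_i(h)$ be the closure of $\{g_r\mid i_r=i\}+\mathbb Z^d$. The closed periodic set $\bigcup_iS_i+[0,T]\omega$ contains the half-line $g_0-\mathbb R^+\omega$. Hence

$$\bigcup_iS_i+[0,T]\omega=\mathbb R^d. \tag{8}$$

Now let $g$ and $g+u$ belong to the same $X_i(h)$. We have $M(h+u)\ge U_i(g+u+h)-V_i(g)$ and $M(h-u)\ge U_i(g+h)-V_i(g+u)$. Adding gives

$$M(h+u)+M(h-u)\ge2M(h). \tag{9}$$

*Step 2. Any $\rho$-separated set of values of $\nabla M$ has $O(1/\rho)$ elements, for $\rho\le1$.*

Suppose that $a=\nabla M(h)$ exists and that $g\in X_i(h)$. Then

$$V_i(g+u)\ge U_i(g+h)-M(h-u)=V_i(g)+a\cdot u+o(|u|).$$

Since $V_i-\kappa|\cdot|^2$ is concave, this forces $V_i(g+u)\le V_i(g)+a\cdot u+\kappa|u|^2$ for all $u$. Two such pairs $(g,a)$ and $(g',a')$ with the same index $i$ thus satisfy

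$$(a-a')\cdot(g-g')\le2\kappa|g-g'|^2.$$

Put $w=a-(4\kappa+1)g$, and define $w'$ likewise. Expanding the square yields

$$|w-w'|^2\ge|a-a'|^2+|g-g'|^2. \tag{10}$$

By (8), the unit cube is covered by segments $g+[0,T]\omega$, where $g\in\bigcup_iX_i(h)$ lies in a ball independent of $h$. The $\rho$-neighborhood of a segment has volume $O(\rho^{d-1})$. So this ball contains at least $c\rho^{1-d}$ contact points that are $\rho$-separated, with $c>0$ independent of $h$.

Given $N$ gradient values that are $\rho$-separated, we obtain at least $Nc\rho^{1-d}$ triples $(i,g,a)$. For each $i$, the corresponding points $w$ lie in a fixed bounded set and are $\rho$-separated, by (10). Therefore $Nc\rho^{1-d}=O(\rho^{-d})$, as claimed.

*Step 3. The matrix $H(h)$ has rank at most one almost everywhere.*

Let $\mathcal D$ be a Borel set of full measure on which the expansions of Theorem III.3 hold. A matrix of rank at least two is injective on some coordinate plane $\Pi$. Let $E$ be the set of $h\in\mathcal D$ for which $H(h)$ is injective on $\Pi$. Each $h\in E$ admits an integer $N$ such that

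$$|\nabla M(h')-\nabla M(h)|\ge|h'-h|/N$$

for all $h'\in\mathcal D\cap(h+\Pi)$ with $|h'-h|\le1/N$.

Consider the points of $E$ that admit a given $N$ and lie in a disc of diameter $1/N$ parallel to $\Pi$. By Step 2, they can be covered by $O(1/\rho)$ discs of radius $\rho$, so they have zero area. Every slice of $E$ parallel to $\Pi$ is a countable union of such sets. By Fubini's theorem, $E$ is negligible.

*Step 4. If $h\in\mathcal D$ and $H(h)=-qq^T$ with $q\ne0$, then $q$ is proportional to an admissible vector.*

By (9) and the expansion of $M$ at $h$,

$$|q\cdot u|=o(|u|)\quad\text{as }u\to0,\quad u\in X_i(h)-X_i(h). \tag{11}$$

By (8) and Baire's theorem, we can find an index $i$ and a compact set $\Sigma\subset S_i$, of diameter as small as we wish, such that $\Sigma+[0,T]\omega$ has nonempty interior.

We first check that $q\cdot\omega\ne0$. By (11), $\Sigma$ is a Lipschitz graph over a subset of $q^\perp$. It is thus the union of $O(\rho^{1-d})$ sets of diameter at most $\rho$, each of width $o(\rho)$ in the direction $q$. If $q\cdot\omega=0$, adding $[0,T]\omega$ to one of these sets gives a set of volume $o(\rho^{d-1})$. Then $\Sigma+[0,T]\omega$ has volume zero, a contradiction.

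Set $p=q/(q\cdot\omega)$ and

$$L=\{z\in\mathbb Z^d\mid p\cdot z\in\Gamma\}.$$

It suffices to prove that $L$ has rank $d$. If $d=1$, the contact sets are finite modulo $\mathbb Z$ by (11). The chain then repeats, so $\gamma\omega\in\mathbb Z$ for some nonzero $\gamma\in\Gamma$, and $L\neq0$.

Let $d\ge2$, and let $\operatorname{pr}(u)=u-(p\cdot u)\omega$ be the projection on $p^\perp$ along $\omega$. Estimate (11) becomes $|p\cdot u|=o(|\operatorname{pr}u|)$. Hence $\operatorname{pr}$ is injective on subsets of $S_i$ of diameter at most some $r_0>0$. Choose $\Sigma$ of diameter at most $r_0/2$.

The set $\operatorname{pr}\Sigma$ contains an open ball of $p^\perp$. On this ball the height $p\cdot g$, regarded as a function of $\operatorname{pr}g$, has zero derivative everywhere. It is therefore constant, and $\Sigma$ contains a *flat* open disc $\Delta$ parallel to $p^\perp$. By the injectivity of $\operatorname{pr}$, every point of $S_i$ close enough to a given point of $\Delta$ lies in $\Delta$. So the integer translates of the points of the chain are dense in $\Delta$.

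Two such points of $\Delta$ differ by $u=z-\gamma\omega$, where $z\in\mathbb Z^d$, $\gamma\in\Gamma$ and $p\cdot u=0$. This gives $p\cdot z=\gamma$ and $u=\operatorname{pr}z$. Hence $\operatorname{pr}L$ is not discrete.

If $L$ had rank less than $d$, its span would be a proper rational subspace, which cannot contain $\omega$. Then $\operatorname{pr}$ would be injective on that span, and $\operatorname{pr}L$ would be discrete. So $L$ has rank $d$.

*Step 5. Conclusion.* Let $\delta$ be orthogonal to all admissible vectors. Steps 3 and 4 give $\delta\cdot H(h)\delta\ge0$ almost everywhere. By the last assertion of Theorem III.3, $M$ is convex along $\delta$. Being bounded, it is constant along $\delta$. □

*Proof of Theorem IV.1.* Lemma III.1 provides the regime $y$. Let $\theta\ne0$ be one of its frequencies, and put $\varepsilon=\|\hat y(\theta)\|/6$. Choose a basis $\omega$ of a finitely generated subgroup of $\Omega(y)$, and a $\mathbb Z^d$-periodic real trigonometric polynomial $Q$, such that

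$$\sup_t\|y(t)-Q(t\omega)\|\le\varepsilon,\qquad\theta=k\cdot\omega,\quad k\in\mathbb Z^d.$$

If $\Omega(y)$ is finitely generated, any basis of $\Omega(y)$ will do. The $k$-th Fourier coefficient of $Q$ has norm at least $5\varepsilon$.

Let $i$ range over $\{\pm1,\dots,\pm n\}$, with $y_{-i}=-y_i$ and $Q_{-i}=-Q_i$. By (3),

$$y_i(t)-y_i(t')\le\max_{j,l}\big(y_j(t-\tau_l)-y_j(t'-\tau_l)\big). \tag{12}$$

With $t$ ranging over $\mathbb R$ and $z$ over $\mathbb Z^d$, define

$$U_i(g)=\sup_{t,z}\big(y_i(t)-\kappa|g-t\omega-z|^2\big),\qquad V_i(g)=\inf_{t,z}\big(y_i(t)+\kappa|g-t\omega-z|^2\big).$$

These functions have the periodicity and convexity properties required in Proposition IV.3. The quadratic term is unchanged when $(g,t)$ is replaced by $(g-\tau_l\omega,t-\tau_l)$, so (12) implies (7).

Since $Q$ is Lipschitz and $\mathbb R\omega+\mathbb Z^d$ is dense, both $U_i$ and $V_i$ are within $2\varepsilon$ of $Q_i$ when $\kappa$ is large. Thus $M(0)\le4\varepsilon$. If $k\cdot\delta=1/2$, translation by $\delta$ changes the sign of the $k$-th coefficient of $Q$, and so

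$$M(\delta)\ge\sup_g\|Q(g+\delta)-Q(g)\|-4\varepsilon\ge6\varepsilon.$$

By Proposition IV.3, no such $\delta$ is orthogonal to all admissible vectors. Therefore *$k$ lies in the real span of the admissible vectors*.

Rescale time so that $\tau_1=1$, and suppose that $\theta\notin\mathbb K$. On the $\mathbb K$-vector space spanned by $1,\omega_1,\dots,\omega_d$, choose a $\mathbb K$-linear form $D$ with $D(1)=0$ and $D(\theta)=1$. Let $\delta=(D\omega_1,\dots,D\omega_d)$. An admissible $p$ has entries in $\mathbb K$, so

$$p\cdot\delta=D(p\cdot\omega)=D(1)=0.$$

But $k\cdot\delta=D(\theta)=1$, a contradiction. Hence $\Omega(y)\subset\mathbb K$.

Finally, if $\omega$ is a basis of $\Omega(y)$, the vectors $k$ of the frequencies generate $\mathbb Z^d$. The admissible vectors then span $\mathbb R^d$, and $d$ independent ones form the rows of $P$. □

The same argument treats Problem 3.

THEOREM IV.4 (RANDOM DELAYS). *Every bounded continuous trajectory of* (4) *is asymptotic to an almost periodic solution. The conclusions of Theorem IV.1 hold, the delays being the atoms of those $P_l$ that have finite support. If no $P_l$ has finite support, the trajectory converges.*

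*Proof.* Let $T$ bound the supports. Lemma III.1 is unchanged. In (7) and (12), the term indexed by $(j,l)$ becomes an average with respect to $P_l$. By continuity, each $g\in X_i(h)$ then has a pair $(j,l)$ such that $g-s\omega\in X_j(h)$ for *all* $s$ in the support of $P_l$. Build the chain using any such $s$.

Steps 1–3, and the proof that $q\cdot\omega\ne0$ in Step 4, are unchanged. At that point, (11) shows that $X_j(h)$ meets every bounded segment of direction $\omega$ in a finite set. So the chain uses only laws with finite support, and the rest of the proof applies.

If there is no such law, the situation of Step 4 never occurs. Then $M$ is convex, hence constant, and $y$ has no nonzero frequency. □

## V. Sharpness, the linear case, and examples

### A. The whole field is needed

THEOREM V.1. *Let $\tau_1,\dots,\tau_m>0$, and let $F$ be a finite subset of $\tau_1^{-1}\mathbb K$. Some min-max system with these delays has a quasi-periodic regime whose frequency group contains $F$.*

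The system and its dimension depend on $F$.

*Proof.* Take $\tau_1=1$. Write the elements of $F$ as quotients of rational polynomials in $\tau$, with a common denominator $R=R(\tau)\ne0$. Let $N$ bound all the degrees. Let $\Omega$ be the group generated by $F$, by the numbers $\tau^\nu/R$ for all monomials $\tau^\nu$ of degree at most $N$, and by $\sigma=1/(\tau_1+\dots+\tau_m)$. Choose a basis $\omega\in\mathbb R^d$ of $\Omega$. Each $\xi\in\mathbb Q\Omega$ is uniquely $[\xi]\cdot\omega$, with $[\xi]\in\mathbb Q^d$.

*Choice of the matrix $P$.* Put

$$W=\Big\{\mu\in(\mathbb Q\Omega)^m\ \Big|\ \sum_l\tau_l\mu_l\in\mathbb Q\Big\},\qquad p(\mu)=\sum_l\tau_l[\mu_l].$$

We claim that $p(W)$ spans $\mathbb R^d$. Let $\delta$ be orthogonal to $p(W)$, and write $D(\xi)=[\xi]\cdot\delta$. Let $\xi=\tau^\nu/R$ with $\tau^\nu$ of degree less than $N$, and let $l\ge2$. The vector with $\mu_l=\xi$, $\mu_1=-\tau_l\xi$ and other entries zero belongs to $W$. Hence $D(\tau_l\xi)=\tau_lD(\xi)$.

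It follows that $D(\xi)=\xi R\,D(1/R)$ on the rational span of the $\tau^\nu/R$. This span contains $1$ and $F$. The vector $(1,0,\dots,0)\in W$ gives $D(1)=0$, so $D$ vanishes on the span. The vector $\mu^0=(\sigma,\dots,\sigma)\in W$ gives $D(\sigma)=0$. Thus $\delta=0$, which proves the claim.

Let $\mu\in W$ and $s=\sum_l\tau_l\mu_l$. For small rational $\lambda$, the vector $\mu^0+\lambda(\mu-s\mu^0)$ has positive entries and weighted sum $1$. Vectors with these two properties therefore span $W$. Choose $\mu^1,\dots,\mu^d$ among them so that the vectors $p_a=p(\mu^a)$ form a basis of $\mathbb R^d$. We have $p_a\cdot\omega=1$.

*Choice of the delays.* Put $\|u\|_*=\max_a|p_a\cdot u|$. Choose $\rho>0$ such that $\|z\|_*>6\rho$ for all nonzero $z\in\mathbb Z^d$. For an index $a$ and signs $\epsilon=(\epsilon_b)_{b\ne a}$, consider the conditions

$$p_a\cdot u=0,\qquad0<\epsilon_b\,p_b\cdot u<\rho\quad(b\ne a). \tag{13}$$

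They define a nonempty open subset of a hyperplane transverse to $\omega$.

Let $N'$ be a common denominator of the vectors $[\mu^a_l]$. Since $\mathbb R^+\omega$ is dense modulo $N'\mathbb Z^d$, there are arbitrarily large $\gamma$ with $\gamma\omega=u+z$, where $u$ satisfies (13) and $z\in N'\mathbb Z^d$. Then

$$\gamma=p_a\cdot z=\sum_l\tau_l\,\big([\mu^a_l]\cdot z\big).$$

The integers $[\mu_l^a]\cdot z=\gamma\mu^a_l-[\mu^a_l]\cdot u$ are positive for large $\gamma$. So $\gamma$ is a sum of delays. Fix one such pair $(\gamma_{a\epsilon},u_{a\epsilon})$ for each $(a,\epsilon)$.

*The regime.* Let $\varphi(g)$ be the $\|\cdot\|_*$-distance from $g$ to $\mathbb Z^d$, truncated to the interval $[\rho,2\rho]$. We claim that

$$\varphi(g)=\max_a\min_\epsilon\varphi(g-u_{a\epsilon}). \tag{14}$$

We may assume that $0$ is a lattice point closest to $g$. Given $a$, choose $\epsilon_b$ to be the sign of $p_b\cdot g$. Then $\|g-u_{a\epsilon}\|_*\le\max(\|g\|_*,\rho)$. So the right side of (14) is at most $\varphi(g)$.

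If $\|g\|_*\ge3\rho$, all terms of (14) equal $2\rho$. Otherwise, choose $a$ with $|p_a\cdot g|=\|g\|_*$. For every $\epsilon$, the point $g-u_{a\epsilon}$ is at distance at least $\|g\|_*$ from $0$, and more than $2\rho$ from the other lattice points. This gives the reverse inequality.

By (14), $y(t)=\varphi(t\omega)$ satisfies

$$y(t)=\max_a\min_\epsilon y(t-\gamma_{a\epsilon}). \tag{15}$$

The minimum set of $\varphi$ consists of disjoint boxes centered at the lattice points. Only integer translations preserve it, so the Fourier support of $\varphi$ generates $\mathbb Z^d$, and $\Omega(y)=\Omega$.

Finally, write each $\gamma_{a\epsilon}$ as a sum of delays, and add a coordinate $y(t-s)$ for each partial sum $s$. This turns (15) into a min-max system with delays $\tau_1,\dots,\tau_m$. □

In particular, the bound $[\mathbb K:\mathbb Q]$ of Corollary IV.2 is attained.

### B. Max-plus linear systems

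For (1), an elementary argument gives a more precise answer. As in [4], each finite entry $(A_l)_{ij}$ defines an edge $e$ from $i$ to $j$, with weight $w(e)=(A_l)_{ij}$ and delay $\tau(e)=\tau_l$. Let $(\eta,v)$ be an eigenmode. Then $\eta_i\ge\eta_j$ along each edge, so $\eta$ is constant on circuits.

A circuit is *critical* if its ratio of weight to delay equals this constant. The *critical classes* are the strongly connected components of the union of the critical circuits. If the delays of the circuits of a class $C$ generate a discrete group, its *cyclicity* $\sigma_C$ is the positive generator. Otherwise, set $\sigma_C=0$.

PROPOSITION V.2. *For a continuous trajectory of* (1), *each $x_i(t)-t\eta_i$ is asymptotic to a maximum of finitely many functions $b+u_C(t-s)$, with $b,s$ constant. Here $u_C$ is continuous and $\sigma_C$-periodic, and it is constant if $\sigma_C=0$. The difference $x(t)-t\eta$ converges for all continuous trajectories if and only if every $\sigma_C$ is zero.*

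*Proof.* Edges with $\eta_j<\eta_i$ are ultimately inactive, so we delete them. On the others, put $c(e)=w(e)-\tau(e)\eta_j+v_j-v_i\le0$. Each node has an outgoing edge with $c(e)=0$, and the critical circuits are those on which $c$ vanishes. Choose $c_0>0$ such that every nonzero $c(e)$ is at most $-c_0$. By Lemmas III.1 and III.2, $x(t)-t\eta-v$ is asymptotic to an almost periodic solution of

$$y_i(t)=\max_{e:i\to j}\big(c(e)+y_j(t-\tau(e))\big). \tag{16}$$

Along a critical circuit, $y_i(t)\ge y_j(t-\tau(e))$. Taking means around the circuit shows that these are equalities. The coordinates in a class $C$ are therefore shifts of one function $u_C$, which has all circuit delays of $C$ as periods.

Starting from $(i,t)$, follow maximizing edges in (16). The total value of $c$ stays above $-2\sup\|y\|$. Until a critical node is reached, every $n$ consecutive edges contribute at most $-c_0$. So a critical node is reached in a bounded number of steps. Since every walk gives a lower bound on $y_i(t)$, the stated representation follows. It implies convergence when all $\sigma_C$ vanish.

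Suppose now that $\sigma_C>0$. Take $k\in C$ and a nonconstant continuous $\sigma_C$-periodic function $u$ with $0\le u<c_0$. Set

$$y_i(t)=\max\Big(0,\ \sup_\ell\big(c(\ell)+u(t-\tau(\ell))\big)\Big),$$

where $\ell$ ranges over nonempty walks from $i$ to $k$. This function is bounded and uniformly continuous. It solves (16), since appending a critical circuit through $k$ does not change the value of a walk. Moreover, $y_k=u$. A sufficiently late shift of $t\eta+v+y(t)$ is a trajectory for which convergence fails. □

### C. A regime that is not quasi-periodic

In the rest of the paper, $\alpha,\beta\in(0,1)$ are fixed, with $1,\alpha,\beta$ rationally independent. They may be algebraic. We use the delays $1$, $1\pm\alpha$, $1\pm\beta$, and write $\langle z\rangle=z_1\alpha+z_2\beta$ for $z\in\mathbb Z^2$.

PROPOSITION V.3. *The five-dimensional min-max system*

$$a_v(t)=a_v(t-1),\qquad y(t)=\max_v\min\big(a_v(t-1),\,y(t-1-v)\big),$$

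*where $v\in\{\pm\alpha,\pm\beta\}$, has a regime whose frequency group is not finitely generated.*

*Proof.* Given a closed set $Y\subset\mathbb R/\mathbb Z$ and a phase $s$, call $z$ *blocked* if $s+\langle z\rangle\in Y$. Call $Y$ *sparse* if the clusters of blocked sites, for eight-neighbor adjacency, have diameters bounded uniformly in $s$. In that case, by planar duality, every box is surrounded by a simple nearest-neighbor circuit of unblocked sites.

Let $Y$ be sparse, and let $z_0,\dots,z_{L-1}$ be such a circuit for the phase $0$. If $J$ is a small closed interval around $0$, the arcs $\langle z_j\rangle+J$ are disjoint from each other and from $Y$. Adding these arcs to $Y$ blocks the translates of the circuit by the vectors $z$ with $s+\langle z\rangle\in J$. These vectors are arbitrarily far apart when $J$ is small. Each new cluster then contains at most one translate, so the enlarged set is still sparse.

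Starting from the empty set, we obtain circuits $(z_{kj})_j$ of lengths $L_k\to\infty$ and intervals $J_k$, such that all the arcs $\langle z_{kj}\rangle+J_k$ are disjoint. Extend $z_{kj}$ periodically to $j\in\mathbb Z$. Take continuous functions $b_k:\mathbb R\to[0,2^{-k}]$ supported in $J_k$, with $b_k(0)>0$, and put

$$y(t)=\sum_k\sum_{j\in\mathbb Z}b_k\big(t-j-\langle z_{kj}\rangle\big).$$

If $t\equiv s+\langle z_{kj}\rangle$ modulo $1$ with $s\in J_k$, set $a_v(t)=b_k(s)$ for $v=\langle z_{kj}-z_{k,j-1}\rangle$. In all other cases set $a_v(t)=0$. At such a time $t$, and for this $v$, the values $y(t)$ and $y(t-1-v)$ are both $b_k(s)$ or both zero. The equations follow.

All five coordinates are uniform limits of continuous functions with integer periods, so the frequencies are rational. If they generated a finitely generated group, $y$ would have an integer period. But for integer $j$, the value $y(\langle z_{k0}\rangle+j)$ is nonzero exactly when $L_k$ divides $j$. Since $L_k\to\infty$, there is no such period. □

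### D. Convergence is undecidable

The criterion of Proposition V.2 has no effective counterpart for min-max systems. We use the following classical fact. It is undecidable whether a finite set of Wang tiles, with a distinguished color white, tiles some rectangle so that the white sides are exactly the boundary sides. This is the emptiness problem for tiling systems [9]. The spreading error signal used below is a familiar device for cellular automata [12].

PROPOSITION V.4. *For min-max systems without additive constants and with delays $1$, $1\pm\alpha$, $1\pm\beta$, it is undecidable whether all continuous trajectories converge.*

*Proof.* Index the sides of a tile by the four unit vectors $v$ of $\mathbb Z^2$. Say that a tile $j$ *fits* side $v$ of a tile $i$ if the touching colors agree, and if the two tiles are white on the same sides among the two directions perpendicular to $v$. Consider

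$$e(t)=\max\Big(e(t-1),\ e(t-1-\alpha),\ \max_{i\ne j}\min\big(x_i(t-1),x_j(t-1)\big)\Big),$$

$$x_i(t)=\max\Big(e(t-1),\ \min\big(x_i(t-1),\ \min_v\max_jx_j(t-1+\langle v\rangle)\big)\Big).$$

In the second line, $v$ ranges over the non-white sides of $i$, and $j$ over the tiles fitting that side. An empty minimum is omitted, and an empty maximum is read as $e(t-1)$. All continuous trajectories are bounded.

Suppose that a rectangle can be tiled. Take a nonzero continuous $1$-periodic function $b\ge0$ with very small support modulo $1$. Put $e=0$ and $x_i(t)=\sum_zb(t-\langle z\rangle)$, summing over the positions of tile $i$. This is a nonconstant periodic trajectory.

Suppose that no rectangle can be tiled, and consider any regime. Taking means in the first equation shows that $e$ has periods $1$ and $1+\alpha$. So $e$ is a constant $c$. The second equation gives $c\le x_i(t)\le x_i(t-1)$, so $x_i$ is $1$-periodic. For $\lambda>c$, the closed sets $Y_i=\{x_i\ge\lambda\}\subset\mathbb R/\mathbb Z$ are disjoint. If $s\in Y_i$ and side $v$ of $i$ is not white, then $s+\langle v\rangle\in Y_j$ for a fitting tile $j$.

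Take $s\in\bigcup_iY_i$, if there is such a point. Place tile $i$ at $z$ whenever $s+\langle z\rangle\in Y_i$. Extend the row through the origin until white sides are met, then extend it upward and downward in the same way. The fitting rule keeps the successive rows aligned. If this process stopped, it would tile a rectangle. So some horizontal or vertical half-line is tiled.

The phases along this half-line are dense, and hence the $Y_i$ cover the circle. By connectedness, each $Y_i$ is empty or the whole circle. This holds for every $\lambda>c$, so the regime is constant. By Lemma III.1, all continuous trajectories converge. □

We have not obtained rates of convergence. We also do not know whether a single regime can have infinitely many rationally independent frequencies. By Theorem IV.1, this would require a transcendental ratio of delays.
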